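# Cautious optimization without probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what online cautious optimization learns when the unknown cost is measured only at the current candidate optimizer. We show that the true cost then never increases, in any dimension and for every admissible noise realization. Under uniformly distributed noise, the iterates almost surely either stop after finitely many steps or end at an exact minimizer along a line of approach. For a scalar decision variable, a polynomial basis, and one-sided initial data, they converge to the true optimizer, even though the data are not persistently exciting. In this setting we find the exact threshold on the tails of the noise at which learning fails, and uniform noise lies on it. The error after $k$ measurements is then at most $(\log k)^{-1+o(1)}$, and almost every trajectory attains this bound infinitely often.

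## 1 Introduction

When a cost is measured on a running plant, every experiment has to be paid for. Cautious optimization, introduced by Eising and Cortés [1,2], selects the operating point with the best guaranteed cost over all functions consistent with the data. Its online version, however, also probes a fixed pattern of neighboring points, which that guarantee does not cover. We ask what happens if the probes are removed. One would expect learning to stop, since each measurement makes the current point more certain and therefore more attractive to a cautious decision maker. We show that caution can generate just enough excitation to find the optimizer.

*Literature review:* The closest work is [1, Sec. 5], where the upper bounds are shown to be monotone and convergence is established when every batch of measurements has a uniformly full-rank regressor matrix. Excitation conditions also underlie the convergence rates of set-membership estimation [3,4,5]. Xu and Li [6] recently removed them in linear bandits by acting on the *most* favorable consistent model, which drives exploration. Here the least favorable model is used.

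Without exploration, least-squares certainty equivalence can converge to the wrong point [7,8,9]. Slivkins, Xu, and Zuo [10] characterize this failure for finite model classes through *decoys*, a term we borrow. Positive results typically rely on the absence of decoys or on exogenous variation [11]. Caution is usually viewed as a further obstacle, as in the turn-off phenomenon of adaptive control [12] and the rigid prices of ambiguity-averse firms [13].

Descent of the true cost is classical for majorization-minimization [14], where the upper bound must touch the cost at the current point. With noisy data it does not. Eventual descent under noise has been obtained by averaging measurements at trial points [15]. To our knowledge, the cautious iteration without probing has not been analyzed.

*Statement of contributions:* We consider strongly convex costs that are linear in the unknown parameters.

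1. We prove that the iterate moves exactly when the data falsify its optimality, and that each move lowers every consistent function (Theorem 3.2).
2. We show, in any dimension, that iterates which keep moving complete an exact line search (Theorem 4.1). In one dimension they therefore reach the optimizer. A counterexample shows that this consequence fails in two dimensions.
3. For polynomial bases and one-sided initial data, we determine which power-law noise tails lead to convergence, and we find the sharp exponent of the rate at the threshold (Theorems 5.3 and 5.7). Convergence holds although decoys remain consistent with the data at all times.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $|\mathcal S|$ for the diameter of a set $\mathcal S$, and $\mathbf 1$ for the vector of ones. The letters $c,C$ without subscripts denote positive constants that depend only on the problem instance and may change between occurrences. The appendix collects the interpolation facts and the probabilistic facts (P1)–(P4) that we use.

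## 2 Problem formulation

Let $\mathcal S\subset\mathbb R^n$ be compact and convex. Consider the functions
$$\phi^\theta(z)=\phi_0(z)+\theta^\top b(z),$$
where the offset $\phi_0$ and the vector of basis functions $b$ are known and twice continuously differentiable. We identify parameters with functions and write $f\in\Theta$ if $f=\phi^\theta$ for some $\theta\in\Theta$. The initial data place the true cost $\hat\phi=\phi^{\hat\theta}$ in a compact convex set $\Theta_0$.

**Assumption 1 (Regularity).** There are $0<\mu\le L$ such that every $f\in\Theta_0$ satisfies $\mu I\le\nabla^2f\le LI$ on $\mathcal S$ and has its minimizer in the interior of $\mathcal S$.

We denote the minimizer of $\hat\phi$ by $z^\star$. At time $k$ we take $T\ge1$ measurements at a single point $z_k$, so that $Y_k=\hat\phi(z_k)\mathbf 1+W_k$. As in [1], the noise $W_k$ lies in a known solid ellipsoid $\mathcal Z(\Pi)\subset\mathbb R^T$. The function values compatible with $Y_k$ form an interval
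$$I_k=[\hat\phi(z_k)-v_k,\ \hat\phi(z_k)+u_k].$$
We call $u_k\ge0$ the *upper margin* and $v_k\ge0$ the *lower margin*, and we denote the upper endpoint by $\bar y_k$. The interval is observed, but the margins are not. For $T=1$ and $|W_k|\le1$, they are $u_k=1+W_k$ and $v_k=1-W_k$.

We study Algorithm 1 of [1], with its global update rule, on these measurements.

**Algorithm 1 (Cautious optimization without probing).** For $k\ge0$, let
$$g_k(z)=\max_{f\in\Theta_k}f(z),\qquad z_k=\operatorname*{arg\,min}_{z\in\mathcal S}g_k(z),\qquad \delta_k=g_k(z_k),$$
$$\Theta_{k+1}=\{f\in\Theta_k\mid f(z_k)\in I_k\}.$$

Our probabilistic results use the following description of the noise.

**Assumption 2 (Noise model).** The pairs $(u_k,v_k)$ are independent and identically distributed, and there are $\alpha,\beta>0$ such that, for $t\in[0,1]$,
$$ct^\alpha\le\mathbb P(u_k<t)\le Ct^\alpha,\qquad ct^\beta\le\mathbb P(v_k<t)\le Ct^\beta .$$

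With other constants, these bounds hold on any bounded range of $t$. We let $\mathcal G_k$ be the $\sigma$-algebra generated by the margins before time $k$.

**Remark 2.1 (Uniform noise).** If $W_k$ is uniform on $\mathcal Z(\Pi)$, as in [1], then $\alpha=\beta=1$. Indeed, $u_k<t$ exactly when $W_k\notin\mathcal Z(\Pi)+t\mathbf 1$. Integrating over the chords parallel to $\mathbf 1$ shows that this event has probability of order $t$. The same holds for $v_k$. •

We say that the iterates *freeze* if $z_k$ is eventually constant. Adapting [10], we call $f$ a *decoy at $z$* if $\nabla f(z)=0$ and $f(z)=\hat\phi(z)$.

**Problem 1 (Learning without probing).** For Algorithm 1, determine:

(i) how the true cost evolves;

(ii) in what sense the limit of the iterates is optimal;

(iii) for which noise, and at what rate, the iterates converge to $z^\star$.

Sections 3, 4, and 5 treat these questions in order. Assumption 1 is in force throughout.

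## 3 Descent of the true cost

We start by attaching a single consistent function to each iterate.

**Lemma 3.1 (Worst-case function).** *The point $z_k$ is unique, and there is $f_k\in\Theta_k$ with $\nabla f_k(z_k)=0$ and $f_k(z_k)=\delta_k$. Conversely, if $f\in\Theta_k$ satisfies $\nabla f(z)=0$ and $f(z)=g_k(z)$, then $z=z_k$.*

**Proof.** The function $g_k$ is strongly convex, which gives uniqueness. Since $\phi^\theta(z)$ is continuous, convex in $z$, and affine in $\theta$ on compact convex sets, the minimax theorem [17] yields $f_k\in\Theta_k$ with $\min f_k=\delta_k$. As $f_k(z_k)\le\delta_k$, its minimizer is $z_k$. For the converse, $g_k\ge f\ge f(z)=g_k(z)$ on $\mathcal S$. ∎

The next result requires no statistical assumption.

**Theorem 3.2 (Falsification and descent).** *For every noise realization:*

*(i) $z_{k+1}=z_k$ if and only if some $f\in\Theta_{k+1}$ is minimized at $z_k$;*

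*(ii) if $z_{k+1}\ne z_k$, then $\delta_{k+1}<\bar y_k<\delta_k$, and $f(z_{k+1})<f(z_k)$ for every $f\in\Theta_{k+1}$, including $\hat\phi$;*

*(iii) $\delta_k$ is nonincreasing, and $\delta_k$ and $z_k$ have limits $\delta_\infty$ and $z_\infty$.*

**Proof.** The "only if" part of (i) follows by taking $f=f_{k+1}$. If $\bar y_k\ge\delta_k$, then $f_k\in\Theta_{k+1}$, because $\delta_k\ge\hat\phi(z_k)$. Lemma 3.1 then gives $z_{k+1}=z_k$, so (i) and (ii) hold.

Suppose that $\bar y_k<\delta_k$, and take any $f\in\Theta_{k+1}$. Choose $t\in(0,1]$ such that $h=(1-t)f_k+tf$ satisfies $h(z_k)=\bar y_k$. Then $h\in\Theta_{k+1}$ and $h(z_k)=g_{k+1}(z_k)$. If $\nabla f(z_k)=0$, then $\nabla h(z_k)=0$, and Lemma 3.1 proves (i). If $z_{k+1}\neq z_k$, then
$$h(z_{k+1})\le\delta_{k+1}<g_{k+1}(z_k)=h(z_k).$$
Since $f_k(z_{k+1})\ge f_k(z_k)$, this forces $f(z_{k+1})<f(z_k)$, proving (ii).

Finally, for $j\le k$,
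$$\delta_j\ge g_k(z_j)\ge f_k(z_j)\ge\delta_k+\tfrac\mu2\|z_j-z_k\|^2 .$$
As $\delta_k\ge\hat\phi(z^\star)$, statement (iii) follows. ∎

Thus the algorithm follows the switching logic of unfalsified control [16] without being designed to do so. This also tells us when it stops.

**Corollary 3.3 (Freezing).** *If $\Theta_k$ contains a decoy at $z_k$, then $z_j=z_k$ for all $j\ge k$. Otherwise, under Assumption 2, the iterate almost surely moves again.*

**Proof.** A decoy at $z_k$ survives all measurements at $z_k$, so Theorem 3.2(i) gives the first claim. For the second, consider the functions in $\Theta_k$ that are minimized at $z_k$. Their values at $z_k$ form a compact interval containing $\delta_k$. Without a decoy, this interval lies strictly above $\hat\phi(z_k)$, so a sufficiently small upper margin discards all of these functions. ∎

**Example 1 (Freezing and the price of probing).** Let $\phi^\theta(z)=\frac12z^2+\theta_1+\theta_2z$ on $[-2,2]$, with $\Theta_0=\{|\theta_1\pm\theta_2|\le1\}$. Then $z_0=0$. If $\hat\theta=(0,\frac12)$, the function $\frac12z^2$ is a decoy and the iterates never reach $z^\star=-\frac12$.

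If instead $\hat\theta=0$, then $z_0$ is optimal. A probe at $z=1$ that yields $\theta_1+\theta_2\le\frac12$ changes the upper bound on $[-1,1]$ to $\frac12z^2-\frac14z+\frac34$. Its minimizer is $\frac14$, so the true cost increases. Theorem 3.2(ii) therefore fails when probes are allowed. •

## 4 Optimality of the limit

We now show that, unless the iterates freeze, they cannot approach their limit from within a cone of strict descent directions.

**Theorem 4.1 (Exact line search).** *Let Assumption 2 hold with $\beta\le\alpha$. Almost surely, $\delta_\infty=\hat\phi(z_\infty)$ and one of the following holds:*

*(i) the iterates freeze;*

*(ii) the directions $\xi_k=(z_\infty-z_k)/\|z_\infty-z_k\|$ have a limit point $\xi$ such that $z_\infty$ minimizes $\hat\phi$ on $\mathcal S\cap(z_\infty+\mathbb R\xi)$.*

**Proof.** Almost surely $\liminf u_k=0$. Since $\hat\phi(z_{k+1})\le\delta_{k+1}\le\hat\phi(z_k)+u_k$, we get $\delta_\infty=\hat\phi(z_\infty)$. Let $f_\infty$ be a limit point of $(f_k)$. It belongs to every $\Theta_k$ and is a decoy at $z_\infty$.

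Put $a_k=\|z_\infty-z_k\|$. If the iterates do not freeze, then $\hat\phi(z_k)>\delta_\infty$ for all $k$ by Theorem 3.2. If moreover $\inf_k(\hat\phi(z_k)-\delta_\infty)/a_k=0$, then $\nabla\hat\phi(z_\infty)^\top\xi=0$ for a limit point $\xi$, and (ii) holds.

It remains to exclude the event $B$ that the iterates do not freeze and, for some $\lambda>0$, we have $\hat\phi(z_k)-\delta_\infty\ge\lambda a_k$ for all $k$. In Steps 1 and 2 we fix a realization in $B$, on which the subscripted constants may depend. Choose $j_0$ such that $La_k\le\lambda$ for $k\ge j_0$. For these $k$,
$$f_\infty(z_k)-\delta_\infty\le\tfrac L2a_k^2\le\tfrac12(\hat\phi(z_k)-\delta_\infty),\tag{1}$$
$$v_k\ge\hat\phi(z_k)-f_\infty(z_k)\ge\tfrac\lambda2a_k.\tag{2}$$

*Step 1: progress requires a small upper margin.* Let $\nu=\mu/(4L)$. We claim that there is $C_1$ such that, for all large $k$ and all $K>k$,
$$a_K\le\nu a_k\quad\Longrightarrow\quad u_i<C_1a_k\ \text{ for some } k\le i<K.\tag{3}$$

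Choose a finite set $J$ of indices, all at least $j_0$, such that every $\xi_k$ with $k\ge j_0$ is within distance $\nu$ of some $\xi_j$ with $j\in J$. Let $k>\max J$, take such a $j$, and assume $a_K\le\nu a_k$. We have
$$\nabla f_j(z_\infty)^\top\xi_j\ge\mu a_j,\qquad\|\nabla f_j(z_\infty)\|\le La_j,\qquad\|z_K-z_k-a_k\xi_j\|\le2\nu a_k.$$
With $c_1=\frac\mu4\min_{i\in J}a_i$, it follows for large $k$ that
$$f_j(z_K)-f_j(z_k)\ge\nabla f_j(z_k)^\top(z_K-z_k)\ge\tfrac\mu2a_ja_k-2La_k^2\ge c_1a_k .$$

Let $t=La_k/c_1$, which is at most $1$ for large $k$, and let $h=(1-t)f_\infty+tf_j$. Then $h(z_K)-h(z_k)\ge tc_1a_k-\frac L2a_k^2>0$. By Theorem 3.2(ii), $h\notin\Theta_K$.

On the other hand, $h\in\Theta_j$. It also satisfies all later lower constraints, since $f_\infty$ does and $f_j(z_i)\ge\delta_j\ge\delta_i\ge\hat\phi(z_i)$ for $i\ge j$. Hence $h(z_i)>\bar y_i$ for some $j\le i<K$. By (1),
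$$\bar y_i<f_\infty(z_i)+Ct\le\delta_\infty+\tfrac12(\bar y_i-\delta_\infty)+Ct,$$
so $\bar y_i-\delta_\infty<2Ct$. If $i<k$, take a time $i'\in[k,K)$ at which the iterate moves. Then $\bar y_{i'}<\delta_{i'}\le\delta_{i+1}\le\bar y_i$, so we may assume $i\ge k$. Since $u_i\le\bar y_i-\delta_\infty$, this proves (3).

*Step 2: replacing $a_k$ by a quantity determined by the past.* Define the $\mathcal G_k$-measurable variable
$$\gamma_k=\min\{\|\nabla f(z_k)\| : f\in\Theta_k,\ f(z_k)=\hat\phi(z_k)\}.$$
By Corollary 3.3, $\gamma_k>0$ for all $k$. For $k\ge j_0$, a convex combination of $f_\infty$ and $f_k$ is feasible by (1), so $\gamma_k\le La_k\le\lambda$.

Let $G=\max_{\mathcal S}\|\nabla\hat\phi\|$ and $C_2=\max\{4C_1,2G\}/\mu$. Let $K$ be the first time $i\ge k$ with $u_i<C_2\gamma_k$. We claim that, for all large $k$,
$$v_i\ge c_2\gamma_k\quad\text{for all }k\le i\le K,\qquad\text{where } c_2=\lambda\nu/(2L).\tag{4}$$

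If $a_k\le4\gamma_k/\mu$, then (3) gives $a_i>\nu a_k\ge\nu\gamma_k/L$ for these $i$, and (2) proves the claim.

If $a_k>4\gamma_k/\mu$, let $h$ attain the minimum defining $\gamma_k$. We show by induction that $h\in\Theta_i$ for $k\le i\le K$. If $h\in\Theta_i$, then $h(z_i)\le h(z_k)$, so strong convexity gives $\|z_i-z_k\|\le2\gamma_k/\mu$. Thus $a_i\ge2\gamma_k/\mu$, and (2) gives $v_i\ge\lambda\gamma_k/\mu\ge c_2\gamma_k$. For $i<K$ we also have
$$\hat\phi(z_i)-h(z_i)\le h(z_k)-\min h\le\frac{\gamma_k^2}{2\mu}\le v_i,$$
$$h(z_i)-\hat\phi(z_i)\le\hat\phi(z_k)-\hat\phi(z_i)\le\frac{2G\gamma_k}\mu\le u_i .$$
Hence $h\in\Theta_{i+1}$, which completes the proof of (4).

*Step 3: $B$ has probability zero.* For positive rationals $c_3,C_3$, let $A_k$ be the event that, from time $k$ on, a lower margin below $c_3\gamma_k$ appears no later than the first upper margin below $C_3\gamma_k$. Since $\beta\le\alpha$ and $\gamma_k\le G$, (P3) bounds $\mathbb P(A_k\mid\mathcal G_k)$ below by a positive constant on $\{\gamma_k>0\}$. By (P2), almost surely on $B$, the events $A_k$ occur infinitely often for every rational pair. For $c_3\le c_2$ and $C_3\ge C_2$, this contradicts (4). ∎

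In one dimension there is only one line. If the curvature is known, the outcome is even determined by the initial data.

**Corollary 4.2 (Scalar decision variable).** *Let $n=1$ and let Assumption 2 hold with $\beta\le\alpha$. Almost surely, the iterates freeze or converge to $z^\star$. If, in addition, $b(z)=(1,z)^\top$, $\hat\theta\in\operatorname{int}\Theta_0$, and $\Theta_0$ contains no decoy at $z_0$, then $z_k\to z^\star$ almost surely.*

**Proof.** The first claim is Theorem 4.1. For the second, by Corollary 3.3 it suffices to show that no move ends at a decoy. Suppose that $z_{k+1}\ne z_k$ and that $f\in\Theta_{k+1}$ is a decoy at $z_{k+1}$.

The margins are almost surely positive, so $\hat\theta\in\operatorname{int}\Theta_{k+1}$ and $\delta_{k+1}>\hat\phi(z_{k+1})$. Hence $f=f_{k+1}-\varepsilon$ for a constant $\varepsilon>0$. Choose $t\in(0,1)$ with $(1-t)\varepsilon=t(\delta_k-\bar y_k)$, and let
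$$h=(1-t)f+tf_k=(1-t)f_{k+1}+t(f_k-\delta_k+\bar y_k).$$
The first expression shows that $h\in\Theta_k$, and the second that $h(z_k)\in I_k$. Thus $h\in\Theta_{k+1}$. But $\min h\ge(1-t)\delta_{k+1}+t\bar y_k>\delta_{k+1}$, a contradiction. ∎

**Example 2 (One line is all that can be guaranteed).** Let the noise be uniform. On $[-10,10]^2$, take
$$\phi^\theta(x,y)=\tfrac12(x^2+y^2)+\theta_1+\theta_2x+\theta_3y,\qquad\hat\theta=(0,0,\tfrac12),$$
$$\Theta_0=\{|\theta_1-5\theta_2|\le1,\ |\theta_1-10\theta_2|\le1,\ |\theta_3|\le1\}.$$
By induction, each $g_k$ is a function of $x$ plus $\frac12y^2+|y|$, and all iterates have $y=0$. The first coordinate follows a scalar instance that starts at $-\frac25$ without a decoy. By Corollary 4.2, $z_k\to(0,0)$ almost surely, whereas $z^\star=(0,-\frac12)$. •

## 5 Polynomial bases and one-sided data

We turn to a class of instances in which freezing is impossible. It describes a plant whose past operating points all lie on one side of the cautious optimizer.

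**Assumption 3 (One-sided data).** We have $n=1$ and $b(z)=(1,z,\dots,z^p)^\top$ with $p\ge1$. The set $\Theta_0$ is defined by finitely many interval measurements with positive margins, taken at $p+1$ or more distinct points of $\mathcal S$, all strictly to the left of $z_0$.

The scalar instance in Example 2 is of this type. Throughout this section, Assumptions 2 and 3 hold, and we discard the null event that some margin vanishes. Let $s_k=z^\star-z_k$. Let $m_k$ be the smallest upper margin before time $k$, including those of the initial data.

### 5.1 Convergence and its rate

We first show that every new record of the upper margin moves the iterate.

**Lemma 5.1 (Records cause motion).** *For all $k$ and $f\in\Theta_k$,*
$$f'(z_k)\le-\frac{\delta_k-f(z_k)}{|\mathcal S|}\le0.\tag{5}$$
*Moreover, $s_k>0$ and $z_{k+1}-z_k\ge(m_k-m_{k+1})/(L|\mathcal S|)\ge 0$.*

**Proof.** Assume inductively that $z_0\le\dots\le z_k$, and let $j$ be the first time with $z_j=z_k$. All points defining $\Theta_j$ lie strictly to the left of $z_j$, and $f_j$ maximizes $f(z_j)$ over $\Theta_j$. Let $x_0>\dots>x_p$ be the nodes from Lemma A.1, with Lagrange polynomials $\ell_i$.

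For $f\in\Theta_k\subseteq\Theta_j$, the polynomial $d=f_j-f$ satisfies $d(x_i)\ell_i(z_j)\ge0$ for each $i$. Therefore
$$-f'(z_j)=d'(z_j)=\sum_id(x_i)\ell_i(z_j)\sum_{l\ne i}\frac1{z_j-x_l}\ge\frac{d(z_j)}{|\mathcal S|}.$$
Since $\delta_j\ge\delta_k$, this gives (5).

Next, $\hat\phi+m_k\in\Theta_k$, so $\delta_k\ge\hat\phi(z_k)+m_k$. Applying (5) to $\hat\phi$ gives $s_k>0$. Applying it to $f_{k+1}$ gives $z_{k+1}\ge z_k$ and
$$L(z_{k+1}-z_k)\ge\frac{\delta_k-\bar y_k}{|\mathcal S|}\ge\frac{m_k-u_k}{|\mathcal S|}.$$
As $m_{k+1}=\min\{m_k,u_k\}$, the proof is complete. ∎

These guaranteed displacements are summable, so they do not imply convergence. However, each provides a baseline over which an unusually small lower margin reveals the slope.

**Lemma 5.2 (Secant contraction).** *Let $q=L/(L+\mu)$, $C_0=4L|\mathcal S|/\mu$, and $0<\eta\le\frac12$. If $i<j$, $v_i\le\eta m_i$, and $u_j\le m_j\le\eta m_i$, then*
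$$s_{j+1}-C_0\eta\le q\,(s_i-C_0\eta).$$

**Proof.** By Lemma 5.1, $z_j-z_i\ge m_i/(2L|\mathcal S|)$. The function $d=f_{j+1}-\hat\phi$ satisfies $d(z_j)-d(z_i)\le u_j+v_i\le2\eta m_i$. Hence $d'\le\mu C_0\eta$ at some point of $[z_i,z_j]$. Since $|d''|\le L$,
$$\mu s_{j+1}\le-\hat\phi'(z_{j+1})=d'(z_{j+1})\le\mu C_0\eta+L(s_i-s_{j+1}).$$
Rearranging proves the claim. ∎

Counting how often this pattern occurs gives the rate.

**Theorem 5.3 (Convergence without probing).** *If $\beta\le\alpha$, then almost surely*
$$z^\star-z_k=O\Big(\Big(\frac{\log\log k}{\log k}\Big)^{1/\beta}\Big).$$

**Proof.** Let $\tau_0=0$, let $\tau_1<\tau_2<\cdots$ be the times $k$ with $m_k<m_{k-1}$, and put $M_a=m_{\tau_a}$. Conditionally on $\mathcal G_{\tau_a}$, the ratio $R_a=M_{a+1}/M_a$ is less than $t\in[0,1]$ with probability between $ct^\alpha$ and $Ct^\alpha$. Hence
$$\mathbb E[R_a\mid\mathcal G_{\tau_a}]\le1-c,\qquad\mathbb E[R_a^{-\alpha/2}\mid\mathcal G_{\tau_a}]\le C.\tag{6}$$
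The second bound, Markov's inequality, and the Borel–Cantelli lemma give $M_a\ge\exp(-Ca)$ for large $a$. By (P4), $M_a\le\tau_a^{-1/(2\alpha)}$ for large $a$. Thus, almost surely, $\tau_a\le\exp(Ca)$ eventually.

Fix a small $\eta>0$ and let $N=\lceil\eta^{-\beta}\rceil$. Group the intervals $[\tau_a,\tau_{a+1})$ into consecutive blocks of $2N+1$. Within a block, the following hold conditionally on the past.

- By (P3), each interval contains a time $i$ with $v_i<\eta m_i$ with probability at least $c\eta^\beta$. So one of the first $N$ intervals does with probability at least $c$.
- By (6) and Markov's inequality, the next $N$ ratios have product at most $\eta$ with probability at least $1-(1-c)^N/\eta\ge\frac12$.

If both events occur, Lemma 5.2 applies with $j$ the last time of the block. The nonincreasing quantity $X_k=\max\{s_k-C_0\eta,0\}$ therefore contracts in expectation by a fixed factor over each block. Hence $\mathbb EX_{\tau_a}\le C\exp(-ca\eta^\beta)$.

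Take $\eta=(A\log a/a)^{1/\beta}$ with a large constant $A$. Markov's inequality gives $\mathbb P(s_{\tau_a}>(C_0+1)\eta)\le a^{-2}$ for large $a$. Almost surely, then, $s_{\tau_a}=O((\log a/a)^{1/\beta})$. The result follows by choosing $a=\lfloor c\log k\rfloor$ so that $\tau_a\le k$. ∎

### 5.2 Plateaus and lower bounds

Next we show that the condition $\beta\le\alpha$ is necessary and that the exponent is sharp when $\beta=\alpha$. The reason is that accurate past measurements pin down a decoy near $z^\star$, which the iterates approach too quickly to refute.

An *$\eta$-ladder* consists of $p$ pairs of times $i_p'<i_p<\dots<i_1'<i_1$ such that
$$u_{i_j'}\le\eta s_{i_j'}^2,\qquad v_{i_j}\le\eta s_{i_j}^2\qquad(1\le j\le p),$$
and $s_{i_j'}\le\frac12s_{i_{j+1}}$ for $j<p$. Its *scale* is $D=s_{i_1}/2$. Its *exit time* $\kappa$ is the first time at which $s_\kappa<D$.

**Lemma 5.4 (Existence of ladders).** *Let $\beta\ge\alpha$ and $\eta>0$. Almost surely on $\{s_k\to0\}$, successively choosing the earliest eligible times produces an $\eta$-ladder with finite exit time.*

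**Proof.** Suppose that $\sum_ks_k^{2\beta}<\infty$. By (P1), almost surely $v_k\ge Ls_k^2$ with finitely many exceptions. Choose $\sigma\in(0,s_0)$ such that $L\sigma|\mathcal S|$ is smaller than the exceptional and the initial lower margins. Put $\bar z=z^\star-\sigma$ and
$$h(z)=\hat\phi(z)-\hat\phi'(\bar z)(z-\bar z).$$
For $z\le\bar z$ we have $0\le\hat\phi(z)-h(z)\le L\sigma(z^\star-z)$, so $h\in\Theta_0$. If $h\in\Theta_k$, then (5) and $h'(\bar z)=0$ give $s_k\ge\sigma$, and hence $h\in\Theta_{k+1}$. Thus $s_k\ge\sigma$ for all $k$.

Consequently, almost surely on $\{s_k\to0\}$, both $\sum s_k^{2\beta}$ and $\sum s_k^{2\alpha}$ diverge. By (P1), each of the events $v_k<\eta s_k^2$ and $u_k<\eta s_k^2$ then occurs infinitely often. ∎

**Lemma 5.5 (Slopes beyond a ladder).** *Consider an $\eta$-ladder with scale $D$ and exit time $\kappa$. Let $z^\star-D\le z\le\zeta\le z^\star$ and $u\ge0$. If $f\in\Theta_\kappa$ and $f(z)\le\hat\phi(z)+u$, then*
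$$f'(\zeta)\le-\mu(z^\star-\zeta)+C(u/D+\eta D).\tag{7}$$
*In particular, for $k\ge\kappa$,*
$$s_{k+1}\le C(u_k/D+\eta D).\tag{8}$$

**Proof.** Take the nodes $x_0=z$, $x_j=z_{i_j}$ for odd $j$, and $x_j=z_{i'_j}$ for even $j\ge2$. The distances $t_j=z^\star-x_j$ satisfy $t_1=2D$ and $t_{j+1}\ge2t_j$. In the formula
$$|\ell_j'(\zeta)|=\sum_{l\ne j}\frac1{|t_j-t_l|}\prod_{i\ne j,l}\frac{\zeta-x_i}{|t_j-t_i|},$$
the $i$th factor of the product is at most $2t_i/\max\{t_i,t_j\}\le2$. Hence $|\ell_0'(\zeta)|$ and $|\ell_1'(\zeta)|$ are at most $C/D$. For $j\ge2$, every product contains $i=0$ or $i=1$, so $|\ell_j'(\zeta)|\le CD/t_j^2$.

Now apply (A.1) to $d=f-\hat\phi$, with $\varepsilon_0=u$ and $\varepsilon_j=\eta t_j^2$ for $j\ge1$. This gives (7). Taking $f=f_{k+1}$, $z=z_k$, and $\zeta=z_{k+1}$ gives (8). ∎

**Lemma 5.6 (Length of a plateau).** *Let $\eta$ be sufficiently small. Let $\kappa$ be a stopping time which, when finite, is the exit time of a $\mathcal G_\kappa$-measurable $\eta$-ladder with scale $D$. On $\{\kappa<\infty\}$, there is a $\mathcal G_\kappa$-measurable $\rho\in(0,C_\ast\eta]$, where $C_\ast$ depends only on the instance, such that:*

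*(i) if $\beta>\alpha$, then $\mathbb P(\inf_ks_k<\rho D\mid\mathcal G_\kappa)\le C\rho^\beta$;*

*(ii) if $\beta=\alpha$, then for every $\mathcal G_\kappa$-measurable integer $N\ge1$ and finite stopping time $\tau\ge\kappa$,*
$$\mathbb P(s_\tau<\rho D\mid\mathcal G_\kappa)\le C\rho^\alpha\Big(N+(2^{-N}D^2)^\alpha\,\mathbb E[\tau-\kappa\mid\mathcal G_\kappa]\Big).$$

**Proof.** *Step 1: constructing a decoy.* On $[z^\star-D,z^\star]$, define
$$\Gamma(z)=\max\{f'(z): f\in\Theta_\kappa,\ f(z)\le\hat\phi(z)\}.$$
Since $\hat\theta$ is interior to $\Theta_\kappa$, the last constraint is strictly feasible, so $\Gamma$ is continuous. Interiority also gives $\Gamma(z^\star)>0$. By (7), $\Gamma(z)<0$ when $z^\star-z>C_\ast\eta D$. The leftmost zero of $\Gamma$ is therefore $\bar z=z^\star-\rho D$, with $0<\rho\le C_\ast\eta\le\frac14$.

Let $h$ attain $\Gamma(\bar z)$, and let $x_0>\dots>x_p$ be its nodes from Lemma A.1. At each node $x_j\neq\bar z$, the polynomial $h-\hat\phi$ has strict sign $(-1)^j$. If $x_0\ne\bar z$, Lagrange interpolation would give $h(\bar z)>\hat\phi(\bar z)$. Thus $x_0=\bar z$, and $h$ is a decoy at $\bar z$. The other nodes are earlier measurement points, so $x_1\le z^\star-D$.

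It follows that $h(z)-\hat\phi(z)=(z-\bar z)Q(z)$, where $Q$ has degree $p-1$ and all its roots lie to the left of $x_1$. Since $0<Q(\bar z)=-\hat\phi'(\bar z)\le L\rho D$, we obtain
$$0\le\hat\phi(z)-h(z)\le L\rho D\,(\bar z-z)\qquad\text{for }z\in[x_1,\bar z].\tag{9}$$
Put $r_k=\bar z-z_k$, and call $k\ge\kappa$ *active* if $h\in\Theta_k$. At an active time, $0\le r_k<D$ by (5). By (9), the next time is also active unless $v_k<L\rho Dr_k$.

*Step 2: the iterates approach the decoy quickly.* We claim that, at active times,
$$r_{k+1}\le Cu_k/D+r_k/4.\tag{10}$$
If $s_k>D/2$, then $r_k\ge D/4$, and (10) follows from (8) for small $\eta$.

If $s_k\le D/2$, apply (A.1) to $d=f_{k+1}-h$ with nodes $z_k,x_1,\dots,x_p$. We have $(-1)^jd(x_j)\le0$ for $j\ge1$, and $d(z_k)\le u_k+L\rho Dr_k$ by (9). Also $|\ell_0'(z_{k+1})|\le C/D$, because $z_{k+1}-z_k\le D/2\le z_k-x_1$. We may assume $r_{k+1}\ge0$, and then
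$$\mu r_{k+1}\le-h'(z_{k+1})=d'(z_{k+1})\le C(u_k/D+\rho r_k).$$
This proves (10) for small $\eta$.

*Step 3: the decoy is rarely refuted.* For $j\ge0$, consider the active times with $r_k\in(2^{-j-1}D,2^{-j}D]$. By (10), an upper margin below $c2^{-j}D^2$ makes $r_k$ leave this range permanently. The expected number of these times is therefore at most $C(2^{-j}D^2)^{-\alpha}$. At each of them, $h$ is discarded with conditional probability at most $C(\rho2^{-j}D^2)^\beta$. So the probability that $h$ is discarded in this range is at most
$$C\rho^\beta(2^{-j}D^2)^{\beta-\alpha}.$$

The inequality $s_k<\rho D$ requires that $h$ be discarded before time $k$. Summing over all $j$ proves (i). For (ii), sum over $j<N$, and note that each remaining active time before $\tau$ contributes at most $C(\rho2^{-N}D^2)^\alpha$. ∎

A long plateau produces very accurate measurements, and these cause a much longer plateau later. Iterating this observation completes our answer to Problem 1(iii).

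**Theorem 5.7 (Sharp threshold and sharp rate).** *The following hold almost surely, for every $\varepsilon>0$.*

*(i) If $\beta>\alpha$, then $z_\infty\ne z^\star$.*

*(ii) If $\beta=\alpha$, then $z^\star-z_k\ge(\log k)^{-1/\alpha-\varepsilon}$ for infinitely many $k$.*

*(iii) If $\beta=\alpha$ and $p=1$, then also $z^\star-z_k\le k^{-1/\alpha+\varepsilon}$ for infinitely many $k$.*

**Proof.** (i) Lemmas 5.4 and 5.6(i) give $\mathbb P(s_k\to0)\le C\eta^\beta$ for every small $\eta$.

(ii) It suffices to treat small $\varepsilon$. Fix a small $\eta$. By Theorem 5.3 and Lemma 5.4, an $\eta$-ladder appears almost surely, and all exit times are finite. Starting from this ladder, we proceed in stages.

Given a ladder, with $D,\kappa,\rho$ as in Lemma 5.6, put
$$N=\lceil\rho^{-\alpha}/\log(1/\rho)\rceil,\qquad\omega=2^{-N}D^2.$$
Let $i'$ be the first time from $\kappa$ on with $u_{i'}<\omega$, and let $i$ be the first time after $i'$ with $v_i<\omega$. The stage *succeeds* if $s_{i+1}\ge\rho D$. Since $\mathbb E[i+1-\kappa\mid\mathcal G_\kappa]\le C\omega^{-\alpha}$, Lemma 5.6(ii) bounds the conditional probability of failure by $C/\log(1/\rho)$. On success,
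$$\max\{u_{i'}/s_{i'}^2,\ v_i/s_i^2\}\le2^{-N}\rho^{-2}\le\exp(-\rho^{-\alpha/2}).$$
As $s_{i'}<D$, appending $(i',i)$ and dropping the oldest pair gives a new ladder. Its scale is at least $\rho D/2$.

Define $\eta_0=\eta$ and $\eta_{r+1}=\exp(-(C_\ast\eta_r)^{-\alpha/2})$. For small $\eta$, we have $\eta_{r+1}\le\eta_r^2$, and $\log(1/\eta_r)$ grows faster than any exponential in $r$. Every $p$ successful stages replace all the pairs. Thus stage $a=0,1,\dots$ starts from an $\eta_{\lfloor a/p\rfloor}$-ladder, and its value of $\rho$ satisfies
$$\rho_a\le C_\ast\eta_{\lfloor a/p\rfloor}.\tag{11}$$
Summing the failure probabilities shows that all stages succeed with probability at least $1-C/\log(1/\eta)$. We work on this event.

The scales satisfy $D_a\ge\rho_a^\varepsilon$ for infinitely many $a$. Otherwise, for all large $a$ we would have $\rho_a>D_a^{1/\varepsilon}$ and $D_{a+1}\ge D_a^{1+1/\varepsilon}/2$. Then $\log(1/D_a)$, and with it $\log(1/\rho_a)$, would grow at most exponentially, contradicting (11).

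Consider a sufficiently late stage with $D\ge\rho^\varepsilon$. By (P4), $i^{-2/\alpha}\le v_i<2^{-N}|\mathcal S|^2$. Hence $\log i\ge cN\ge\rho^{-\alpha/(1+\varepsilon)}$, and
$$s_i\ge\rho^{1+\varepsilon}\ge(\log i)^{-(1+\varepsilon)^2/\alpha}.\tag{12}$$
Since $\eta$ and $\varepsilon$ are arbitrarily small, (ii) follows.

(iii) Let $D$ and $\kappa$ now refer to the ladder produced by a late stage satisfying (12). Then $D\ge(\log\kappa)^{-C}$. By (8) and (P4), $s_{2\kappa}\le D/2$. Again by (P4), there are $j<\kappa$ and $l\in[2\kappa,3\kappa)$ with $v_j,u_l\le\kappa^{-1/\alpha+\varepsilon}$. These times satisfy $z_l-z_j\ge D/2$.

Since $p=1$, the function $f_{l+1}-\hat\phi$ is affine, with slope at least $\mu s_{l+1}$. Therefore $\mu s_{3\kappa}D/2\le u_l+v_j$. This gives $s_{3\kappa}\le(3\kappa)^{-1/\alpha+2\varepsilon}$ for large $\kappa$. ∎

**Remark 5.8 (Uniform noise is critical).** For the noise model of [1], Theorems 5.3 and 5.7 give, for every degree $p$,
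$$\liminf_{k\to\infty}\frac{\log(1/|z_k-z^\star|)}{\log\log k}=1\qquad\text{almost surely}.$$
For $p=1$, the same monotone trajectory has error at most $k^{-1+o(1)}$ at some times and $(\log k)^{-1+o(1)}$ at others. Any increase of $\beta$ destroys convergence. Thus, although the algorithm only minimizes upper bounds, its ability to learn depends on the tightness of the lower ones. •

## 6 Conclusions

We have determined what online cautious optimization achieves when its probes are removed. It gains monotonicity of the true cost under arbitrary bounded noise. Under uniform noise, it either freezes at a decoy or completes an exact line search. For scalar polynomial models with one-sided data, it finds the optimizer exactly when $\beta\le\alpha$, at a logarithmic rate in the critical case. Probing is therefore not always needed for learning, although these results show how much time it saves.

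Several questions remain open. We do not know the sharp rate for $\beta<\alpha$, or whether every limiting direction in Theorem 4.1 gives an exact line search. It would also be useful to identify multivariate bases for which the iterates reach the optimizer.

## A Auxiliary results

### A.1 Polynomial extrapolation

For nodes $x_0>\dots>x_p$, the Lagrange polynomials are $\ell_j(z)=\prod_{i\ne j}(z-x_i)/(x_j-x_i)$. They satisfy $(-1)^j\ell_j(\zeta)>0$ for $\zeta>x_0$ and $(-1)^j\ell_j'(\zeta)>0$ for $\zeta\ge x_0$. Hence, for every polynomial $d$ of degree at most $p$ and every $\zeta\ge x_0$,
$$(-1)^jd(x_j)\le\varepsilon_j\ \text{ for all }j\quad\Longrightarrow\quad d'(\zeta)\le\sum_{j=0}^p\varepsilon_j|\ell_j'(\zeta)|.\tag{A.1}$$

The next lemma is a version of the classical alternation principle, cf. [18].

**Lemma A.1 (Alternation).** *Consider the functions $f$ such that $f-\phi_0$ is a polynomial of degree at most $p\ge1$ and $f(x)$ lies in a given closed interval for each $x$ in a finite set $X$. Suppose that $h$ maximizes over this set either $f(z)$, with $z>\max X$, or $f'(z)$, with $z\ge\max X$. Then there are $x_0>\dots>x_p$ in $X$ such that $h(x_j)$ is the upper endpoint of its interval for even $j$ and the lower endpoint for odd $j$.*

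**Proof.** Let $\Lambda$ be the objective, viewed as a nonzero linear functional on polynomials. By linear programming duality and Carathéodory's theorem, $\Lambda(d)=\sum_j\lambda_jd(x_j)$ for at most $p+1$ distinct points of $X$. Here $\lambda_j>0$ only where $h$ attains the upper endpoint, and $\lambda_j<0$ only where it attains the lower one.

With $p$ or fewer points, $\Lambda$ would vanish on $\prod_j(\cdot-x_j)$, on which it is positive. So there are exactly $p+1$ points. Once they are arranged in decreasing order, $\lambda_j=\Lambda(\ell_j)$ has sign $(-1)^j$. ∎

### A.2 Probabilistic facts

**(P1)** If $A_k\in\mathcal G_{k+1}$, then almost surely $A_k$ occurs infinitely often if and only if $\sum_k\mathbb P(A_k\mid\mathcal G_k)=\infty$. This is the conditional Borel–Cantelli lemma [19, Ch. 4].

**(P2)** If the events $A_k$ are determined by the sequence of margins, then $A_k$ occurs infinitely often almost surely on $\{\inf_k\mathbb P(A_k\mid\mathcal G_k)>0\}$. Indeed, by Lévy's zero-one law [19, Ch. 4], $\mathbb P(\bigcup_{j\ge N}A_j\mid\mathcal G_k)$ converges almost surely to the indicator of that union, for each $N$.

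**(P3)** From any finite stopping time on, a lower margin below $t>0$ appears no later than the first upper margin below $t'>0$ with conditional probability at least
$$\frac{\mathbb P(v_0<t)}{\mathbb P(v_0<t)+\mathbb P(u_0<t')}.$$
This follows by conditioning on the first time at which either event occurs.

**(P4)** Let $0<\varepsilon<1/\alpha$. Almost surely, for all large $k$, we have $v_k\ge k^{-2/\beta}$, and each of the windows $[0,k)$, $[k,2k)$, $[2k,3k)$ contains an upper margin below $k^{-1/\alpha+\varepsilon}$ and a lower margin below $k^{-1/\beta+\varepsilon}$. Under Assumption 2, the probabilities of the exceptions are summable.
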